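\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\normalsize\bfseries DO SPATIAL COX PROCESSES DETERMINE THEIR HILBERT--VALUED LOG--INTENSITY?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

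\begin{abstract}
A Hilbert--valued Gaussian log--intensity drives one spatial Cox process for each test function. We ask whether the distributions of these processes determine that of the log--intensity. They carry only the real part of its spectral density operator. We prove that this suffices to identify a generic first order Spatial Autoregressive Hilbertian model, with unknown noncommuting operators and unknown innovation covariance, and also every such model with symmetric cross--covariances. Identifiability can nevertheless fail. For a family of models indexed by one operator, we find all the models with the same Cox processes. In finite dimension they form compact symmetric spaces, and all ten classical families occur. Also in finite dimension, an estimator based on the counts in $\NN$ cells converges at the rate $\NN^{-1/2}$ at generic models. At diagonal models the optimal local rate is $\NN^{-1/4}$.
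\end{abstract}

\section{Introduction}

Cox processes \cite{Cox55} describe point patterns whose aggregation is caused by an unobserved environment. In ecology or epidemiology this environment is often the object of interest, so one needs to know how much of it the points reveal. For a real--valued log--Gaussian Cox process the answer is complete. The intensity and the pair correlation function give the mean and covariance of the Gaussian field, and hence its distribution \cite{Moller98}. The same holds for several types of points observed jointly, by means of the cross--pair correlation functions (see \cite{Moller98}; \cite{Waage16}).

Fr\'{\i}as, Torres-Signes and Ruiz--Medina \cite{Frias} let the log--intensity $\varkappa_{\bz}$ take values in a Hilbert space $\HH$. For each test function $\varphi\in\HH$, they consider the Cox process with random intensity $\exp\langle\varkappa_{\bz},\varphi\rangle$. The model is thus specified for one test function at a time, and this function is the same at all locations. Their main example is the Spatial Autoregressive Hilbertian model of order one, SAR$\HH$(1), of \cite{Ruiz11}. They prove strong consistency of a Whittle--type estimator, assuming that different parameters have different spectral density operators. That estimator is computed from the curves $\varkappa_{\bz}$. Recent minimax results for functional spectral densities and autoregressions also start from observed curves (see \cite{Kartsioukas}; \cite{MasRoche}). We ask instead whether the Cox processes themselves determine the model.

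There is an obvious obstacle. These processes depend on the covariance operators $\RR_{\bh}$ only through the quadratic forms $\langle\RR_{\bh}\varphi,\varphi\rangle$, which ignore the antisymmetric part of $\RR_{\bh}$. Without a model this part is lost. Hardin \cite{Hardin} gave a Gaussian vector process that has the projections of Brownian motion without being Brownian, and Cs\"org\H{o} \cite{Csorgo} characterized such processes. In geostatistics, the cross--variogram is known to retain only the even part of a cross--covariance \cite{Wackernagel}, although the odd part matters for prediction and is actively modeled (see \cite{Genton}; \cite{Yarger}). Our question is therefore also whether direct and cross--variograms determine a spatial autoregression.

The closest work that we know is \cite{Bhandari}, on finite--dimensional Ornstein--Uhlenbeck processes. There, the lag--zero covariance is shown to leave the antisymmetric part of the drift free, while one full lagged covariance matrix identifies it in the absence of aliasing. It is also observed that the symmetric parts of the lagged covariances retain a trace of it. In \cite{Ferrari}, Poisson processes are identified from a projection, but it is the locations of the points that are projected. In a different field, Fourier phase retrieval in several variables is generically unique up to trivial ambiguities that include a reflection \cite{Hayes}. Our first theorem resembles that result, although its proof does not use factorization of polynomials. We know of no earlier theorem that recovers a general autoregression from the symmetric parts of its covariances, even for vector time series.

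This paper gives the following answers, for $\HH$ of finite or infinite dimension. Under two explicit conditions, the Cox processes determine a Gaussian SAR$\HH$(1) log--intensity up to the reflection $\bz\mapsto-\bz$. Under a third they determine it completely, and all three conditions are generic (Theorem \ref{th1}). The diagonal models simulated in \cite{Frias} do not satisfy these conditions. They are identified for a different reason, with a square--root modulus of continuity that cannot be improved (Theorem \ref{th2}). On the other hand, the models
\[
\varkappa_{i,j}=L\varkappa_{i-1,j}+L^{*}\varkappa_{i,j-1}+\epsilon_{i,j}
\]
with identity innovation covariance are identified only when $L=L^{*}$. We find every SAR$\HH$(1) model that has the same Cox processes as one of them. The ten classical families of compact symmetric spaces all appear among these sets (Theorem \ref{th3}). Finally, in finite dimension, we derive the resulting rates of estimation from counts (Theorem \ref{th4}).

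Section \ref{s2} describes the information carried by the Cox processes, and solves the problem completely on the line. Section \ref{s3} contains the identifiability results in the plane, and Section \ref{s4} treats the non--identifiable models, with examples. Estimation is addressed in Section \ref{s5}. Section \ref{s6} discusses the scope of the results, and genericity is proved in the Appendix.

\section{The spatial functional correlation structure carried by the Cox processes}
\label{s2}

Let $\HH$ be a real separable Hilbert space of dimension at least two. Operators are bounded unless otherwise stated, and operators on $\HH$ are extended to $\HH+i\HH$. For an operator $B$ on $\HH+i\HH$, we write $B^{*}$ for its adjoint, $B^{\top}=\overline{B^{*}}$ for its transpose, and $\Sym B=(B+B^{\top})/2$. The map $\Sym$ is complex linear. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\infty}$ is its supremum over frequencies.

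We consider the SAR$\HH$(1) equation
\begin{equation}
\varkappa_{i,j}=L_{1}\varkappa_{i-1,j}+L_{2}\varkappa_{i,j-1}+L_{3}\varkappa_{i-1,j-1}+\epsilon_{i,j},\qquad (i,j)\in\mathbb{Z}^{2},
\label{sarh}
\end{equation}
with independent zero--mean Gaussian innovations of covariance operator $\Sigma$. Its parameter is the quadruple $\theta=(L_{1},L_{2},L_{3},\Sigma)$ of operators on $\HH$. Let $\Theta$ be the set of parameters that satisfy the following condition.

\medskip
\noindent\textbf{Assumption A1}. The operator $\Sigma$ is positive and invertible, and
\[
P(w_{1},w_{2})=I-w_{1}L_{1}-w_{2}L_{2}-w_{1}w_{2}L_{3}
\]
is invertible whenever $|w_{1}|\leq1$ and $|w_{2}|\leq1$.
\medskip

The Taylor coefficients of $P^{-1}$ then decay exponentially, and define the causal stationary solution of (\ref{sarh}). We understand it in the weak sense, as a Gaussian family $X_{\bz}(\varphi)=\langle\varkappa_{\bz},\varphi\rangle$, linear in $\varphi$. This covers the identity innovation covariance assumed in \cite{Frias}. Define $\RR_{\bh}$ by $\langle\RR_{\bh}f,g\rangle=E[X_{\bh}(g)X_{\mathbf{0}}(f)]$. Omitting the factor $(2\pi)^{-2}$, the spectral density operator and its inverse are
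\[
\FF_{\bxi}=\sum_{\bh\in\mathbb{Z}^{2}}e^{-i\bh\cdot\bxi}\RR_{\bh}=P^{-1}\Sigma(P^{-1})^{*},\qquad
\GG_{\bxi}=P^{*}\Sigma^{-1}P,
\]
where $P$ is evaluated at $w_{j}=e^{-i\xi_{j}}$. The reflected field $\varkappa_{-\bz}$ has spectral density operator $\FF_{-\bxi}=\FF_{\bxi}^{\top}$. The real part $\CC_{\bxi}=\Sym\FF_{\bxi}$ is the \emph{cospectral operator}. Objects attached to a second parameter $\theta'$ will carry a prime.

For $\varphi\in\HH$, let $N_{\varphi}$ be the Cox process on $\mathbb{R}^{2}$ whose random intensity equals $\exp X_{\bz}(\varphi)$ on the cell $\bz+[0,1)^{2}$. We call $\theta,\theta'\in\Theta$ \emph{equivalent} if, for every $\varphi$, the process $N_{\varphi}$ has the same distribution under both. We call $\theta$ \emph{identifiable} if no other element of $\Theta$ is equivalent to it.

\begin{proposition}\label{pr1}
Two parameters are equivalent if and only if $\CC'=\CC$.
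\end{proposition}

\begin{proof}
The distribution of $N_{\varphi}$ depends only on the function $r_{\bh}(\varphi)=\langle\RR_{\bh}\varphi,\varphi\rangle$ of $\bh$. Conversely, as in \cite{Moller98}, the cell counts $N_{\bz}=N_{\varphi}(\bz+[0,1)^{2})$ satisfy
\begin{equation}
r_{\bh}(\varphi)=\log\frac{E[N_{\bz}(N_{\bz+\bh}-1_{\{\bh=\mathbf{0}\}})]}{(E[N_{\bz}])^{2}}.
\label{mom}
\end{equation}
By polarization, knowing $r_{\bh}(\cdot)$ amounts to knowing $\Sym\RR_{\bh}$. These operators are the Fourier coefficients of $\CC$.
\end{proof}

\begin{remark}\label{rem1}
An invertible change of coordinates $\varkappa\mapsto B\varkappa$ replaces $L_{j}$ by $BL_{j}B^{-1}$ and $\Sigma$ by $B\Sigma B^{*}$. It preserves $\Theta$ and equivalence.

Fields that are $\HH$--valued in the strong sense reduce to our setting in the following case. Let $\Sigma$ be injective and of trace class, and let $L_{j}\Sigma^{1/2}=\Sigma^{1/2}L_{j}^{\circ}$ with $(L_{1}^{\circ},L_{2}^{\circ},L_{3}^{\circ},I)\in\Theta$. Then $X_{\bz}(\varphi)=X_{\bz}^{\circ}(\Sigma^{1/2}\varphi)$. Two equivalent models of this kind share $\FF_{\mathbf{0}}=\CC_{\mathbf{0}}$, so $c^{-1}\Sigma\leq\Sigma'\leq c\Sigma$ for some $c$. Hence $\Sigma'^{1/2}=B\Sigma^{1/2}$ with $B$ invertible. Both are thus models of $\Theta$ evaluated at the same dense set of test functions $\Sigma^{1/2}\varphi$.
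\end{remark}

Write $\GG=\EE+\OO$ with $\EE=\Sym\GG$. Both terms are self--adjoint trigonometric polynomials of degree at most one in each frequency. The first is even in $\bxi$, positive and invertible, and the second is odd. Since $\CC=\GG^{-1}\EE(\GG^{\top})^{-1}$,
\begin{equation}
\CC^{-1}=(\EE-\OO)\EE^{-1}(\EE+\OO)=\EE-\OO\EE^{-1}\OO.
\label{schur}
\end{equation}

The next lemma is the usual uniqueness of spectral factorization. It shows that the identifiability condition of \cite{Frias}, which concerns $\FF$, holds on all of $\Theta$.

\begin{lemma}\label{lem1}
The map $\theta\mapsto\GG$ is injective, and so is its derivative at every point. Injectivity also holds for polynomials $P$ in one variable, of any degree, that satisfy $P(0)=I$ and are invertible on the closed unit disc.
\end{lemma}

\begin{proof}
If $\GG'=\GG$, then $\Sigma'^{-1}P'P^{-1}=(\Sigma^{-1}PP'^{-1})^{*}$ on the torus. The left side contains only nonnegative powers of the variables, and the right side only nonpositive powers. Both are therefore constant, which gives $P'=P$ and $\Sigma'=\Sigma$. Denoting a directional derivative by a dot, we have
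\[
(P^{-1})^{*}\dot{\GG}P^{-1}=\Sigma^{-1}\dot{P}P^{-1}+(\Sigma^{-1}\dot{P}P^{-1})^{*}-\Sigma^{-1}\dot{\Sigma}\Sigma^{-1}.
\]
The three terms have disjoint Fourier supports, so they all vanish if $\dot{\GG}=0$.
\end{proof}

\subsection{Symmetric parts of the powers of an operator}

For an operator $T$ on $\HH$, put
\[
S_{n}=\tfrac12(T^{n}+T^{*n}),\qquad K_{n}=\tfrac12(T^{n}-T^{*n}),\qquad S=S_{1},\quad K=K_{1}.
\]
These operators satisfy the addition formulas
\begin{equation}
S_{m+n}=S_{m}S_{n}+K_{m}K_{n},\qquad K_{m+n}=S_{m}K_{n}+K_{m}S_{n}.
\label{add}
\end{equation}
Let $\DD(T)$ be the linear span of the ranges of all $K_{n}$. By (\ref{add}) it is invariant under $S$ and $K$, and hence under $T$ and $T^{*}$. Let $\UU(T)$ be the set of orthogonal operators $U$ on $\HH$ such that
\begin{equation}
US=SU,\qquad UK=KU^{*},\qquad U=I\ \text{on}\ \DD(T)^{\perp}.
\label{defU}
\end{equation}
The second relation is equivalent to $KU=U^{*}K$, and says that $UK$ is antisymmetric.

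\begin{lemma}\label{lem2}
The map $U\mapsto S+UK$ is a bijection from $\UU(T)$ onto the set of operators $T'$ on $\HH$ with $\Sym T'^{n}=\Sym T^{n}$ for all $n\geq1$. Each of these operators has norm $\|T\|$.
\end{lemma}

\begin{proof}
We use an isometry argument of the kind familiar in realization theory. If $S'_{n}=S_{n}$ for all $n$, then (\ref{add}) gives $K'_{m}K'_{n}=K_{m}K_{n}$, that is,
\[
\langle K'_{m}f,K'_{n}g\rangle=\langle K_{m}f,K_{n}g\rangle,\qquad f,g\in\HH.
\]
In particular $\ker K'_{n}=\ker K_{n}$, so $\DD(T')^{\perp}=\DD(T)^{\perp}$. Hence there is an orthogonal operator $U$, equal to $I$ on $\DD(T)^{\perp}$, with $UK_{n}=K'_{n}$ for all $n$. It commutes with $S$, because
\[
USK_{n}=U(K_{n+1}-KS_{n})=K'_{n+1}-K'S_{n}=SK'_{n}=SUK_{n}.
\]
As $UK=K'$ is antisymmetric, $U\in\UU(T)$.

Conversely, let $U\in\UU(T)$ and $T'=S+UK$. On $\HH\oplus\HH$ define
\begin{equation}
\mathbf{T}=\begin{pmatrix}S&K\\K&S\end{pmatrix}=\mathbf{W}\begin{pmatrix}T&0\\0&T^{*}\end{pmatrix}\mathbf{W}^{*},\qquad
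\mathbf{W}=\frac{1}{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.
\label{double}
\end{equation}
By (\ref{defU}), $\mathbf{T}'=\mathbf{V}\mathbf{T}\mathbf{V}^{*}$ with $\mathbf{V}=\diag(U,I)$. Thus $\|T'\|=\|T\|$. Comparing the second block columns of the $n$th powers gives $S'_{n}=S_{n}$ and $K'_{n}=UK_{n}$. The last identity shows that $T'$ determines $U$.
\end{proof}

This settles the question on the line. Consider Gaussian AR$\HH$(1) series (see \cite{Bosq}) whose operator $A$ has spectral radius less than one, and whose innovation covariance is invertible. They are parametrized by the stationary covariance $\Gamma$, positive and invertible, and by $T=\Gamma^{-1/2}A\Gamma^{1/2}$, subject only to $\|T\|<1$. The covariance at lag $n\geq0$ is $\Gamma^{1/2}T^{n}\Gamma^{1/2}$, so Lemma \ref{lem2} has the following consequence.

\begin{corollary}\label{cor1}
Two such series drive the same Cox processes if and only if $\Gamma'=\Gamma$ and $T'=S+UK$ with $U\in\UU(T)$.
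\end{corollary}

\section{Identifiability of the SAR$\HH$(1) log--intensity}
\label{s3}

In the plane, a row of the field need not be autoregressive. We recover this structure by fixing the second frequency $\eta$. Put
\[
A_{\eta}=(I-e^{-i\eta}L_{2})^{-1}(L_{1}+e^{-i\eta}L_{3}),\qquad
\rho_{n}(\eta)=\frac{1}{2\pi}\int_{-\pi}^{\pi}e^{in\xi}\FF_{(\xi,\eta)}\,d\xi .
\]
Since $P(w_{1},e^{-i\eta})=(I-e^{-i\eta}L_{2})(I-w_{1}A_{\eta})$, the spectral radius of $A_{\eta}$ is less than one. For $n\geq0$ we have $\rho_{n}(\eta)=A_{\eta}^{n}\Gamma_{\eta}$, where
\[
\Gamma_{\eta}=\sum_{k\geq0}A_{\eta}^{k}(I-e^{-i\eta}L_{2})^{-1}\Sigma(I-e^{i\eta}L_{2}^{*})^{-1}A_{\eta}^{*k}
\]
is positive and invertible. The functions $\rho_{n}$ are real analytic, they are real operators at $\eta=0$, and
\begin{equation}
\rho_{m+n}(\eta)=\rho_{m}(\eta)\rho_{0}(\eta)^{-1}\rho_{n}(\eta),\qquad m,n\geq0.
\label{markov}
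\end{equation}
In this section we set
\[
T=\Gamma_{0}^{-1/2}A_{0}\Gamma_{0}^{1/2},\qquad
\Psi=\frac{1}{2\pi}\int_{-\pi}^{\pi}e^{-i\eta}\,\Gamma_{\eta}^{-1}A_{\eta}\Gamma_{\eta}\,d\eta .
\]
Recall that $f$ is cyclic for $B$ if $f,Bf,B^{2}f,\dots$ span a dense subspace. We use three conditions.

\medskip
\noindent (C1) No closed subspace of $\HH$, other than $\{0\}$ and $\HH$, is invariant under both $T$ and $T^{*}$.

\noindent (C2) $T$ has a cyclic vector, and $T^{*}$ has a cyclic vector in $\DD(T)$.

\noindent (C3) $\Psi\neq0$.

\begin{remark}\label{rem2}
The operator $A_{0}=(I-L_{2})^{-1}(L_{1}+L_{3})$ governs the series obtained by aggregating the field along the second coordinate. Condition (C1) says that this series does not split into two independent parts. In finite dimension it implies $\DD(T)=\HH$. Condition (C2) then means that all eigenspaces of $A_{0}$ are one--dimensional, as happens when its eigenvalues are distinct.
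\end{remark}

\begin{theorem}\label{th1}
Let $\theta\in\Theta$.
\begin{itemize}
\item[(i)] Under (C1) and (C2), every $\theta'$ equivalent to $\theta$ satisfies $\FF'=\FF$ or $\FF'=\FF^{\top}$. So at most one other parameter is equivalent to $\theta$. Moreover, the derivative of the map $\theta\mapsto\CC$ is injective at $\theta$.
\item[(ii)] Under (C1)--(C3), $\theta$ is identifiable.
\item[(iii)] Fix $\Sigma$, and consider the triples $(L_{1},L_{2},L_{3})$ of Hilbert--Schmidt operators that satisfy \textbf{Assumption A1}. Conditions (C1)--(C3) hold on a dense $G_{\delta}$ set of these triples. In finite dimension they hold on an open set of full Lebesgue measure.
\end{itemize}
\end{theorem}

No condition beyond \textbf{Assumption A1} is placed on $\theta'$. The proof applies Lemma \ref{lem2} at $\eta=0$, and then shows that two solutions that agree there cannot separate at any order in $\eta$. We need two lemmas. For matrices, the first is contained in the theorem of Taussky and Zassenhaus \cite{Taussky}.

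\begin{lemma}\label{lem3}
Let $B$ be an operator on $\HH$, and $\HH_{0}$ a $B$--invariant linear subspace that contains a cyclic vector of $B$. Let $Y:\HH_{0}\to\HH$ be linear, possibly unbounded, with $YB=B^{*}Y$ and $\langle Yf,g\rangle=-\langle f,Yg\rangle$ on $\HH_{0}$. Then $Y=0$.
\end{lemma}

\begin{proof}
Let $f\in\HH_{0}$ be cyclic. We have $\langle Yf,B^{n}f\rangle=\langle YB^{n}f,f\rangle=-\langle B^{n}f,Yf\rangle$, so these numbers vanish and $Yf=0$. Hence $YB^{n}f=0$. For $g\in\HH_{0}$ it follows that $\langle Yg,B^{n}f\rangle=0$ for all $n$, and so $Yg=0$.
\end{proof}

\begin{lemma}\label{lem4}
Assume (C2). Let $Z_{n}$, $n\geq0$, be operators on $\HH+i\HH$ with $\Sym Z_{n}=0$ and
\begin{equation}
Z_{m+n}=Z_{m}T^{n}+T^{m}Z_{n}-T^{m}Z_{0}T^{n},\qquad m,n\geq0.
\label{lin}
\end{equation}
Then $Z_{n}=0$ for all $n$.
\end{lemma}

\begin{proof}
Taking real and imaginary parts, we may assume that the $Z_{n}$ are real. Transposing (\ref{lin}) and exchanging $m$ and $n$ shows that (\ref{lin}) also holds with $T^{*}$ in place of $T$. Half the difference of the two equations is
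\[
Z_{m}K_{n}+K_{m}Z_{n}=K_{m}Z_{0}T^{n}+T^{*m}Z_{0}K_{n}.
\]
With $Y_{n}=Z_{n}-Z_{0}T^{n}$, this becomes
\begin{equation}
Y_{m}^{*}K_{n}+K_{m}^{*}Y_{n}=0.
\label{skew}
\end{equation}
The space $\DD(T)$ is dense, since it is $T^{*}$--invariant and contains a cyclic vector of $T^{*}$. If a finite sum $\sum K_{n}f_{n}$ vanishes, then $\sum Y_{n}f_{n}$ is orthogonal to $\DD(T)$ by (\ref{skew}), so it vanishes too. Thus $YK_{n}=Y_{n}$ defines a linear map $Y:\DD(T)\to\HH$, which is antisymmetric by (\ref{skew}).

From the definition of $K_{n}$, and from (\ref{lin}) with $m=1$,
\[
T^{*}K_{n}=K_{n+1}-K_{1}T^{n},\qquad TY_{n}=Y_{n+1}-Y_{1}T^{n}.
\]
Hence $YT^{*}=TY$, and Lemma \ref{lem3} with $B=T^{*}$ gives $Y=0$. Therefore $Z_{n}=Z_{0}T^{n}$. The antisymmetry of $Z_{1}$ now reads $Z_{0}T=T^{*}Z_{0}$, and Lemma \ref{lem3} with $B=T$ gives $Z_{0}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
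(i) By the change of coordinates $B=\Gamma_{0}^{-1/2}$, we may assume that $\Gamma_{0}=I$, so that $\rho_{n}(0)=T^{n}$. Let $\theta'$ be equivalent to $\theta$. By Proposition \ref{pr1},
\begin{equation}
\Sym\rho'_{n}(\eta)=\Sym\rho_{n}(\eta),\qquad n\geq0,\ \eta\in\mathbb{R}.
\label{data}
\end{equation}
At $\eta=0$ this gives $\Gamma'_{0}=I$ and, by Lemma \ref{lem2}, $T'=S+UK$ with $U\in\UU(T)$. The antisymmetric operator $Y=U-U^{*}$ commutes with $S$ and anticommutes with $K$. So $YT=T^{*}Y$, and $Y=0$ by Lemma \ref{lem3}. Then $(I+U)/2$ is an orthogonal projection that commutes with $S$ and $K$. By (C1), $U=\pm I$, that is, $T'=T$ or $T'=T^{*}$.

Put $\widetilde{\rho}_{n}=\rho'_{n}$ in the first case and $\widetilde{\rho}_{n}=(\rho'_{n})^{\top}$ in the second. In both cases the analytic functions $\widetilde{\rho}_{n}$ satisfy (\ref{markov}) and (\ref{data}), and $\widetilde{\rho}_{n}(0)=T^{n}$. Suppose that the differences $\widetilde{\rho}_{n}-\rho_{n}$, $n\geq0$, are not all identically zero. Let $k\geq1$ be the least of their orders of vanishing at $0$, and write
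\[
\widetilde{\rho}_{n}(\eta)=\rho_{n}(\eta)+\eta^{k}Z_{n}+O(\eta^{k+1}).
\]
Some $Z_{n}$ is nonzero, and $\Sym Z_{n}=0$ for all $n$. The terms of order $k$ in (\ref{markov}) give (\ref{lin}), which contradicts Lemma \ref{lem4}. Thus $\widetilde{\rho}_{n}=\rho_{n}$ for $n\geq0$. Since $\rho_{-n}=\rho_{n}^{*}$, we conclude that $\FF'=\FF$ or $\FF'=\FF^{\top}$.

Now suppose that $\dot{\CC}=0$ in some direction. The analytic functions $\dot{\rho}_{n}$ satisfy $\Sym\dot{\rho}_{n}=0$ and the derivative of (\ref{markov}). If they were not all zero, their Taylor coefficients of least order at $\eta=0$ would again be a nonzero solution of (\ref{lin}). Hence $\dot{\FF}=0$ and $\dot{\GG}=0$, and the direction is zero by Lemma \ref{lem1}.

(ii) If $\FF'=\FF^{\top}$, then
\[
A'_{\eta}=\rho'_{1}(\eta)\rho'_{0}(\eta)^{-1}=(\Gamma_{\eta}^{-1}A_{\eta}\Gamma_{\eta})^{\top}.
\]
But $A'_{\eta}$ is a power series in $e^{-i\eta}$, so $\int_{-\pi}^{\pi}e^{-i\eta}A'_{\eta}\,d\eta=0$. This contradicts (C3). Hence $\FF'=\FF$, and $\theta'=\theta$ by Lemma \ref{lem1}.

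Part (iii) is proved in the Appendix.
\end{proof}

\begin{remark}
To obtain $\FF'\in\{\FF,\FF^{\top}\}$ we used only (\ref{markov}) and analyticity, besides (C1) and (C2). This conclusion therefore holds on $\mathbb{Z}^{d}$ for any two real stationary Gaussian fields that have analytic, invertible spectral density operators and satisfy (\ref{markov}). Their dependence in the other $d-1$ coordinates is otherwise unrestricted. One applies the argument along each line through $\eta=0$ in $\mathbb{R}^{d-1}$.
\end{remark}

\subsection{Symmetric cross--covariances}

Call $\theta$ \emph{symmetric} if all $\RR_{\bh}$ are self--adjoint, that is, if $\CC=\FF$. Call it \emph{diagonal} if $L_{1},L_{2},L_{3}$ and $\Sigma$ are diagonal in one orthonormal basis of $\HH$. Diagonal parameters, such as those simulated in \cite{Frias}, are symmetric. For a symmetric parameter $\DD(T)=\{0\}$, so Theorem \ref{th1} does not apply. We must exclude by other means that an asymmetric model imitates it.

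\begin{theorem}\label{th2}
\begin{itemize}
\item[(i)] Every symmetric $\theta\in\Theta$ is identifiable. More precisely, for any $\theta'\in\Theta$ and $\delta=\|\CC'^{-1}-\CC^{-1}\|_{\infty}$,
\begin{equation}
\|\GG'-\GG\|_{\infty}\leq7\delta+\sqrt{8\delta\,(\|\GG\|_{\infty}+7\delta)}.
\label{holder}
\end{equation}
\item[(ii)] If $\theta$ is diagonal, there is a nonzero triple $(B_{1},B_{2},B_{3})$ such that the parameter $\theta_{t}=(L_{1}+tB_{1},L_{2}+tB_{2},L_{3}+tB_{3},\Sigma)$ satisfies
\[
\|\CC_{\theta_{t}}-\CC_{\theta}\|_{\infty}=O(t^{2}),\qquad t\to0.
\]
Hence the exponent $1/2$ in (\ref{holder}) is optimal at every diagonal parameter.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $\CC^{-1}=\GG$. Put $W=\EE'-\GG+\delta I$. By (\ref{schur}),
\[
0\leq\OO'\EE'^{-1}\OO'\leq W\leq\OO'\EE'^{-1}\OO'+2\delta I .
\]
The odd function $\OO'$ vanishes on $\{0,\pi\}^{2}$, so $W\leq2\delta I$ at these four points. Since $W$ has degree at most one in each frequency, the sum $\sum_{\boldsymbol{\omega}\in\{0,\pi\}^{2}}W_{\bxi+\boldsymbol{\omega}}$ does not depend on $\bxi$. Its terms are nonnegative, so $0\leq W\leq8\delta I$ everywhere. Therefore $\|\EE'-\GG\|_{\infty}\leq7\delta$ and
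\[
\OO'^{2}\leq\|\EE'\|_{\infty}\,\OO'\EE'^{-1}\OO'\leq8\delta(\|\GG\|_{\infty}+7\delta)I .
\]
This proves (\ref{holder}). If $\delta=0$, then $\theta'=\theta$ by Lemma \ref{lem1}.

(ii) Let $e_{1},e_{2}$ belong to the common eigenbasis, and take each $B_{j}$ in the span of $e_{1}\otimes e_{2}$ and $e_{2}\otimes e_{1}$. These triples form a real space of dimension six. All entries of $\dot{\EE}$ vanish, except the two equal entries in positions $(1,2)$ and $(2,1)$. Their value lies in the real span of the five functions
\[
1,\quad\cos\xi_{1},\quad\cos\xi_{2},\quad\cos(\xi_{1}+\xi_{2}),\quad\cos(\xi_{1}-\xi_{2}).
\]
So some nonzero triple has $\dot{\EE}=0$. For small $t$ we then have $\theta_{t}\in\Theta$, $\EE_{\theta_{t}}=\GG+O(t^{2})$ and $\OO_{\theta_{t}}=O(t)$, uniformly in $\bxi$. The bound follows from (\ref{schur}). The exponent is optimal because $\dot{\GG}\neq0$, by Lemma \ref{lem1}.
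\end{proof}

\section{Non--identifiable log--intensities}
\label{s4}

For an operator $L=S+K$ on $\HH$, with symmetric part $S$ and antisymmetric part $K$, put
\[
\theta_{L}=(L,L^{*},0,I).
\]
This parameter belongs to $\Theta$ if, for instance, $\|L\|<1/2$.

\begin{theorem}\label{th3}
Let $\theta_{L}\in\Theta$.
\begin{itemize}
\item[(i)] The elements of $\Theta$ equivalent to $\theta_{L}$ are exactly the parameters $\theta_{S+UK}$ with $U\in\UU(L)$, and these are distinct. In particular, $\theta_{L}$ is identifiable if and only if $L=L^{*}$.
\item[(ii)] In finite dimension, this equivalence class is a finite disjoint union of compact symmetric spaces.
\item[(iii)] Each of the following spaces is homeomorphic to a union of connected components of such a class:
\begin{gather*}
O(n),\quad U(n),\quad Sp(n),\quad \frac{U(n)}{O(n)},\quad\frac{U(2n)}{Sp(n)},\quad\frac{O(2n)}{U(n)},\quad\frac{Sp(n)}{U(n)},\\
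\frac{O(p+q)}{O(p)\times O(q)},\quad\frac{U(p+q)}{U(p)\times U(q)},\quad\frac{Sp(p+q)}{Sp(p)\times Sp(q)}.
\end{gather*}
\end{itemize}
\end{theorem}

These are Cartan's ten classical families (see \cite{Helgason}). Their link with real graded algebras, which we use below, is well known under the name of the tenfold way (see \cite{Wall}; \cite{Altland}; \cite{Baez}). What is new here is their appearance as sets of indistinguishable models.

\begin{proof}
(i) Let $\theta'\in\Theta$ be equivalent to $\theta_{L}$.

\emph{Step 1. The spectral density operators agree on the diagonal.} Take $\bxi=(\xi,\xi)$ and $c=\cos\xi$. There $\GG=I+4S^{2}-4cS$ is real, so $\CC'^{-1}=\CC^{-1}=\GG$. On this line $\EE'$ is a polynomial in $c$ of degree at most two. By (\ref{schur}) it agrees with $\GG$ at $c=\pm1$. Hence
\[
\EE'(c)=I+4S^{2}-4cS+(1-c^{2})\Delta,\qquad\OO'=(B_{0}+cB_{1})\sin\xi,
\]
with $\Delta,B_{0},B_{1}$ self--adjoint. Equation (\ref{schur}) becomes
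\begin{equation}
\Delta=(B_{0}+cB_{1})\EE'(c)^{-1}(B_{0}+cB_{1}),\qquad -1<c<1.
\label{delta}
\end{equation}
At $c=0$ we obtain $\Delta\geq0$ and $B_{0}^{2}\leq b\Delta$, where $b=\|\EE'(0)\|$.

For real $y$ and any vector $v$,
\[
\operatorname{Re}\langle\EE'(iy)v,v\rangle\geq\|v\|^{2}+y^{2}\langle\Delta v,v\rangle.
\]
So $\EE'(iy)$ is invertible, and (\ref{delta}) extends to $c=iy$ by analytic continuation. Fix $f\in\HH+i\HH$ and $y\neq0$, and put $v=\EE'(iy)^{-1}(B_{0}+iyB_{1})f$. Then
\[
\langle\Delta f,f\rangle+\langle\EE'(iy)v,v\rangle=\langle(B_{0}+iyB_{1})v,f\rangle+\langle(B_{0}+iyB_{1})f,v\rangle .
\]
The terms in $B_{1}$ have a purely imaginary sum. Taking real parts,
\begin{align*}
\langle\Delta f,f\rangle+y^{2}\langle\Delta v,v\rangle&\leq2\|B_{0}v\|\,\|f\|\leq2\sqrt{b\langle\Delta v,v\rangle}\,\|f\|\\
&\leq y^{2}\langle\Delta v,v\rangle+b\|f\|^{2}/y^{2}.
\end{align*}
Letting $y\to\infty$ gives $\Delta=0$. By (\ref{delta}), $\OO'=0$. Thus $\GG'=\GG$ on the diagonal.

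\emph{Step 2. The parameter $\theta'$ has the form $\theta_{L'}$.} Apply Lemma \ref{lem1} to $P'(w,w)$ and $P(w,w)=I-2wS$. It gives $\Sigma'=I$, $L'_{3}=0$ and $L'_{1}+L'_{2}=2S$. At the four points $w_{1},w_{2}\in\{-1,1\}$ we have $\GG'=\CC'^{-1}=\GG$, and there
\[
\GG'=I+L_{1}'^{*}L'_{1}+L_{2}'^{*}L'_{2}-2w_{1}\Sym L'_{1}-2w_{2}\Sym L'_{2}+2w_{1}w_{2}\Sym(L_{1}'^{*}L'_{2}).
\]
Comparing coefficients of $w_{1}$ gives $\Sym L'_{1}=S$. Hence $L'_{2}=2S-L'_{1}=L_{1}'^{*}$. Put $L'=L'_{1}$.

\emph{Step 3. Reduction to Lemma \ref{lem2}.} The operator $H_{t}=e^{it}L+e^{-it}L^{*}$ is self--adjoint, and $P(we^{it},we^{-it})=I-wH_{t}$. So $\|H_{t}\|<1$ and, for $|w|=1$, the spectral density operator at this point is
\begin{equation}
\FF=\sum_{n\in\mathbb{Z}}w^{n}H_{t}^{|n|}(I-H_{t}^{2})^{-1}.
\label{poisson}
\end{equation}
For $n\geq0$, the coefficients of $w^{n}$ and $w^{n+2}$ differ by $H_{t}^{n}$. Thus $\CC$ determines $\Sym H_{t}^{n}$, in which the coefficient of $e^{int}$ is $\Sym L^{n}$. The same applies to $L'$. By Lemma \ref{lem2}, $L'=S+UK$ for a unique $U\in\UU(L)$.

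\emph{Step 4. The converse.} Let $L'=S+UK$ with $U\in\UU(L)$, and form $\mathbf{L}$ and $\mathbf{L}'=\mathbf{V}\mathbf{L}\mathbf{V}^{*}$ as in (\ref{double}). The operator $I-w_{1}\mathbf{L}-w_{2}\mathbf{L}^{*}$ is unitarily equivalent to $P(w_{1},w_{2})\oplus P(w_{2},w_{1})$, and likewise for $L'$. Hence $\theta_{L'}\in\Theta$. The lower right block of $(e^{it}\mathbf{L}+e^{-it}\mathbf{L}^{*})^{n}$ is $\Sym H_{t}^{n}$, and conjugation by $\mathbf{V}$ does not change it. By (\ref{poisson}), $\CC'=\CC$.

In particular, $\theta_{L^{*}}$ is always equivalent to $\theta_{L}$, while $\UU(L)=\{I\}$ if $K=0$.

\medskip
(ii) We may restrict all operators to $\DD(L)$. Let $\mathcal{A}_{\pm}$ be the space of operators $Y$ with $YS=SY$ and $YK=\pm KY$. An element of both spaces annihilates the range of every $K_{n}$, and is therefore zero. Thus $\mathcal{A}=\mathcal{A}_{+}\oplus\mathcal{A}_{-}$ is an algebra closed under adjoints. The map $\alpha$ that multiplies $\mathcal{A}_{\pm}$ by $\pm1$ is an involutive automorphism preserving adjoints, and $YK=K\alpha(Y)$ on $\mathcal{A}$.

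Let $\mathbb{G}$ be the compact Lie group of orthogonal elements of $\mathcal{A}$. If $U\in\UU(L)$, then $U\pm U^{*}\in\mathcal{A}_{\pm}$. Consequently
\[
\UU(L)=\{U\in\mathbb{G}:\ \alpha(U)=U^{-1}\}.
\]
We conclude by the standard argument for Cartan's embedding. The group $\mathbb{G}$ acts on this set by $g\cdot U=gU\alpha(g)^{-1}$. The stabilizer of $U$ is the fixed group of the involution $\beta(g)=U\alpha(g)U^{-1}$, so each orbit is a compact symmetric space. If $U'\in\UU(L)$ is close to $U$, then $\beta$ inverts $U'U^{-1}$, and hence also its principal square root $g\in\mathbb{G}$. It follows that $g\cdot U=g\beta(g)^{-1}U=U'$. The orbits are therefore open, and finite in number by compactness.

\medskip
(iii) The orbit of $U=I$ is the quotient of $\mathbb{G}$ by the fixed group of $\alpha$. Let $\mathbb{F}$ stand for $\mathbb{R}$, $\mathbb{C}$ or the quaternions $\mathbb{H}$, and let $J$ be the standard complex structure on $\mathbb{R}^{2n}$. The listed spaces arise, in order, from the following real algebras $\mathcal{B}$ with involutive automorphism:
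\begin{itemize}
\item $M_{n}(\mathbb{F})\oplus M_{n}(\mathbb{F})$, with the exchange of the summands;
\item $M_{n}(\mathbb{C})$ with $a\mapsto\overline{a}$, and $M_{2n}(\mathbb{C})$ with $a\mapsto J\overline{a}J^{-1}$;
\item $M_{2n}(\mathbb{R})$ with $a\mapsto JaJ^{-1}$, and $M_{n}(\mathbb{H})$ with $a\mapsto iai^{-1}$;
\item $M_{p+q}(\mathbb{F})$, with conjugation by $\diag(I_{p},-I_{q})$.
\end{itemize}
It remains to realize each of these pairs as $(\mathcal{A},\alpha)$.

Give $\mathcal{B}$ the inner product $\operatorname{Re}\operatorname{tr}(a^{*}b)$. Its automorphism is then a symmetric orthogonal operator $Q$ on $\mathcal{B}$. Let $g_{2}=I,g_{3},\dots,g_{s}$ be the right multiplications by the elements of a real basis that starts with the unit. On $\HH=\mathcal{B}^{s+1}$, with blocks indexed by $0,\dots,s$, let $S=\diag(0,I,2I,\dots,sI)$. Let $K$ be antisymmetric, and let its only nonzero blocks above the diagonal be
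\[
K_{0,j}=Q\quad(1\leq j\leq s),\qquad K_{1,j}=Qg_{j}\quad(2\leq j\leq s).
\]
Take for $L$ a small positive multiple of $S+K$. The block projections are polynomials in $S$, and each block row of $K$ contains an invertible block. Hence $\DD(L)=\HH$.

An element of $\mathcal{A}_{\pm}$ commutes with $S$, so it has the form $\diag(Y_{0},\dots,Y_{s})$. The blocks $K_{0,j}$ give $Y_{j}=\pm QY_{0}Q$ for $j\geq1$. The blocks $K_{1,j}$ then give $Y_{0}g_{j}=g_{j}Y_{j}$ for $j\geq2$. From $j=2$, all $Y_{j}$ equal $Y_{0}$. So $Y_{0}$ commutes with all right multiplications, and is the left multiplication by some $a\in\mathcal{B}$, with $Qa=\pm a$. Conversely, every such $a$ gives an element of $\mathcal{A}_{\pm}$, since the adjoints $g_{j}^{*}$ are also right multiplications. Thus $(\mathcal{A},\alpha)$ is isomorphic to $(\mathcal{B},Q)$, with adjoints preserved.
\end{proof}

\noindent\emph{Example 1}. Let $\HH=\mathbb{R}^{4}$ and $0<a<1/2$. The class of $\theta_{aJ}$ consists of the models
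\[
\varkappa_{i,j}=aJ'(\varkappa_{i-1,j}-\varkappa_{i,j-1})+\epsilon_{i,j},
\]
where $J'$ is any antisymmetric orthogonal matrix. It is $O(4)/U(2)$, a pair of two--dimensional spheres. The ambiguity affects prediction, since $J'$ and $-J'$ give opposite plug--in predictors.

\medskip
\noindent\emph{Example 2}. Let $\{\phi_{k}\}$ be the orthonormal sine basis of $L^{2}([0,1])$, and let $1/2>a_{1}>a_{2}>\dots>0$. Take
\[
L=\sum_{k\geq1}a_{k}(\phi_{2k}\otimes\phi_{2k-1}-\phi_{2k-1}\otimes\phi_{2k}).
\]
The equivalent parameters are the $\theta_{L'}$ with $L'$ antisymmetric and $L'^{2}=L^{2}$. They are obtained by changing the signs of the $a_{k}$ independently, so there are uncountably many.

\medskip
\noindent\emph{Example 3}. Neither condition can be removed from Theorem \ref{th1}(i). For $\|T\|<1$, the rows of the model $(T,0,0,I-TT^{*})$ are independent AR$\HH$(1) series. By Corollary \ref{cor1}, each element of $\UU(T)$ gives an equivalent parameter. If $T$ is the operator constructed above from $\mathcal{B}=\mathbb{C}$ with complex conjugation, then $\mathcal{A}_{+}=\mathbb{R}I$. So (C1) holds, but $\UU(T)$ is a circle. If $T$ consists of the first two blocks of Example 2, acting on $\mathbb{R}^{4}$, then (C2) holds, but $\UU(T)$ has four elements.

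\section{Strong--consistent estimation from the counts}
\label{s5}

Let now $\HH$ have finite dimension $M$, with orthonormal basis $e_{1},\dots,e_{M}$. Let $\Phi$ consist of the test functions $e_{k}$ and $e_{k}+e_{l}$, $k<l$. For each $\varphi\in\Phi$ we observe one pattern, distributed as $N_{\varphi}$ under $\theta_{0}$, on a square of $\NN=\ell^{2}$ cells. The log--intensity is not observed, and the patterns need not come from the same realization of it.

Collect the numbers $r_{\bh}(\varphi)$ with $\varphi\in\Phi$ and $|h_{1}|,|h_{2}|\leq2M$ in a vector $r(\theta)$. Define $\widehat{r}$ by replacing the expectations in (\ref{mom}) with averages over the window, using the value $0$ when the logarithm is undefined. For a compact set $\Theta_{0}\subset\Theta$ that contains $\theta_{0}$, take a measurable minimizer
\[
\widehat{\theta}_{\NN}\in\operatorname*{arg\,min}_{\theta\in\Theta_{0}}\|\widehat{r}-r(\theta)\|.
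\]

\begin{theorem}\label{th4}
\begin{itemize}
\item[(i)] If $\theta_{0}$ is identifiable, then $\widehat{\theta}_{\NN}\to\theta_{0}$ almost surely.
\item[(ii)] If $\theta_{0}$ satisfies (C1)--(C3), then $\|\widehat{\theta}_{\NN}-\theta_{0}\|=O_{P}(\NN^{-1/2})$.
\item[(iii)] If $\theta_{0}$ is symmetric, then $\|\widehat{\theta}_{\NN}-\theta_{0}\|=O_{P}(\NN^{-1/4})$.
\item[(iv)] Let $\theta_{0}$ be diagonal, and let the patterns be independent. There are $c>0$ and parameters $\theta^{(\NN)}\in\Theta$, with the same $\Sigma$ and at distance $2c\NN^{-1/4}$ from $\theta_{0}$, such that every estimator $\widetilde{\theta}_{\NN}$ satisfies
\[
\max_{\theta\in\{\theta_{0},\theta^{(\NN)}\}}\Pr\nolimits_{\theta}\left(\|\widetilde{\theta}_{\NN}-\theta\|\geq c\NN^{-1/4}\right)\geq\frac14 .
\]
This also holds for any other finite family of test functions.
\end{itemize}
\end{theorem}

Fourth--root rates are a known effect of singular information (see \cite{Rotnitzky}). Here the effect is present at every diagonal model, once the operators are not known in advance to be diagonal.

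\begin{proof}
Below, $C$ denotes constants that do not depend on $\NN$ or on $\theta\in\Theta_{0}$.

Fix $\varphi$ and $\bh$. The variables $N_{\bz}(N_{\bz+\bh}-1_{\{\bh=\mathbf{0}\}})$ are stationary and have finite variance. For all but finitely many lags $\bu$, two of them at lag $\bu$ involve disjoint cells. Their covariance is then
\[
e^{2r_{\mathbf{0}}+2r_{\bh}}\left(e^{2r_{\bu}+r_{\bu+\bh}+r_{\bu-\bh}}-1\right),
\]
which is absolutely summable in $\bu$. The covariances of the $N_{\bz}$ are absolutely summable too. All the averages therefore have variance $O(\ell^{-2})$, and converge almost surely by Chebyshev's inequality and the Borel--Cantelli lemma. By the definition of the estimator,
\begin{equation}
\|r(\widehat{\theta}_{\NN})-r(\theta_{0})\|\leq2\|\widehat{r}-r(\theta_{0})\|=O_{P}(\NN^{-1/2}),
\label{rate}
\end{equation}
and both sides tend to zero almost surely.

We next show that the chosen lags control the whole cospectral operator. By Cramer's rule, $\CC_{\theta}-\CC_{\theta_{0}}=V/q$. Here $V$ is a matrix trigonometric polynomial of degree at most $2M$ in each frequency, and $q=\det\GG_{\theta}\det\GG_{\theta_{0}}$ satisfies $C^{-1}\leq q\leq C$. In the $L^{2}$ inner product,
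\[
C^{-1}\|V\|_{2}^{2}\leq\langle\CC_{\theta}-\CC_{\theta_{0}},V\rangle\leq C\|r(\theta)-r(\theta_{0})\|\,\|V\|_{2}.
\]
The second inequality holds by Parseval's identity and polarization, since only the chosen lags contribute. Norms on polynomials of bounded degree are equivalent, so
\begin{equation}
\|\CC_{\theta}-\CC_{\theta_{0}}\|_{\infty}\leq C\|r(\theta)-r(\theta_{0})\|,\qquad\theta\in\Theta_{0}.
\label{lags}
\end{equation}
Part (i) now follows from compactness and Proposition \ref{pr1}.

Suppose that a smooth map $f$, from $\Theta$ to a normed space, has injective derivative at $\theta_{0}$ and takes the value $f(\theta_{0})$ only there. Then $\|\theta-\theta_{0}\|\leq C\|f(\theta)-f(\theta_{0})\|$ on $\Theta_{0}$, by Taylor's formula near $\theta_{0}$ and compactness elsewhere. In case (ii), Theorem \ref{th1} allows $f(\theta)=\CC_{\theta}$. In case (iii), Lemma \ref{lem1} allows $f(\theta)=\GG_{\theta}$, and (\ref{holder}) yields
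\[
\|\theta-\theta_{0}\|\leq C\|\CC_{\theta}-\CC_{\theta_{0}}\|_{\infty}^{1/2}.
\]
Both rates follow from (\ref{rate}) and (\ref{lags}).

For (iv) we use the two--point method (see \cite{Tsybakov}, Chapter 2), with the path $\theta_{t}$ of Theorem \ref{th2}(ii). For $\varphi\neq0$, the spectral density of $X(\varphi)$ is $\langle\CC_{\bxi}\varphi,\varphi\rangle$. Its ratio under $\theta_{t}$ and $\theta_{0}$ is $1+O(t^{2})$, uniformly in $\bxi$. Let $\Lambda_{t}$ be the covariance matrix of $X(\varphi)$ on the window. The eigenvalues $\lambda_{k}$ of $\Lambda_{0}^{-1/2}\Lambda_{t}\Lambda_{0}^{-1/2}$ lie between the extremes of that ratio. The Kullback--Leibler divergence between the two Gaussian vectors is thus
\[
\frac12\sum_{k=1}^{\NN}(\lambda_{k}-1-\log\lambda_{k})\leq C\NN t^{4}.
\]
Poisson sampling cannot increase it, and divergences add over independent patterns. For $t=a\NN^{-1/4}$ with $a$ small, the total is at most $1/2$. By Pinsker's inequality, so is the total variation distance. The events $\{\|\widetilde{\theta}_{\NN}-\theta\|<\|\theta_{t}-\theta_{0}\|/2\}$ for $\theta=\theta_{0}$ and $\theta=\theta_{t}$ are disjoint. Hence one of them has probability at most $3/4$ under its own parameter.
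\end{proof}

\section{Concluding remarks}
\label{s6}

Each Cox process $N_{\varphi}$ is invariant in distribution under the reflection of the plane through the origin. Yet, by Theorem \ref{th1}, their distributions taken together generically determine all the asymmetric cross--covariances of a SAR$\HH$(1) log--intensity, including their orientation. Theorems \ref{th1}--\ref{th3} concern second order structure only. They therefore apply equally to the identification of a multivariate or functional autoregression from its direct and cross--variograms.

The ambiguities of Section \ref{s4} disappear if patterns for different test functions are driven by one realization of the log--intensity and are observed jointly. Their cross--moments then give $\RR_{\bh}$ itself. Theorems \ref{th3} and \ref{th4} measure what is lost without such joint observation.

We have described all equivalence classes on the line. In the plane we have described those of generic models, symmetric models and the models $\theta_{L}$, but not those of every parameter. Rates of estimation in growing dimension remain open. So does the non--Gaussian case, where higher order product densities carry further information.

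\section*{Appendix. Proof of Theorem \ref{th1}(iii)}

A change of coordinates as in Remark \ref{rem1} replaces $T$ by an orthogonally equivalent operator, and $\Psi$ by a similar one. So we may take $\Sigma=I$. Let $\mathcal{V}$ be the set of Hilbert--Schmidt triples that satisfy \textbf{Assumption A1}. It is open. It is also connected, because $(tL_{1},tL_{2},t^{2}L_{3})$, $0\leq t\leq1$, has polynomial $P(tw_{1},tw_{2})$. The integral formula for $\Gamma_{\eta}=\rho_{0}(\eta)$ shows that $T$ and $\Psi$ are norm continuous on $\mathcal{V}$, and real analytic in finite dimension.

\medskip
\noindent\emph{Finite dimension}. Let $\dim\HH=M$, and consider the following properties:
\begin{itemize}
\item[(a)] the nonempty products of $T$ and $T^{*}$ span all $M\times M$ matrices;
\item[(b)] $e_{1}$ is cyclic for $T$;
\item[(c)] $\Psi\neq0$;
\item[(d)] $Ke_{1}$ is cyclic for $T^{*}$.
\end{itemize}
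If one of them holds at some point of $\mathcal{V}$, it is witnessed there by a nonzero determinant or matrix entry, which is an analytic function. It then holds on an open dense set of full measure. We give such a point for each property, with $M$ even in (d).

Let $\tau e_{j}=e_{j+1}$ for $j<M$, and $\tau e_{M}=0$. At $(\tau,0,0)$ we have $\Gamma_{0}=\diag(1,\dots,M)$, so $T$ is a shift with nonzero weights. This gives (b). It also gives (a), since the products $T^{*k}T^{M-1}T^{*l}$, $0\leq k,l<M$, are nonzero multiples of all the matrix units.

At $(tL_{1},tL_{2},0)$, with $t\to0$,
\begin{align*}
A_{\eta}&=tL_{1}+t^{2}e^{-i\eta}L_{2}L_{1}+O(t^{3}),\\
\Gamma_{\eta}&=I+t(e^{-i\eta}L_{2}+e^{i\eta}L_{2}^{*})+O(t^{2}).
\end{align*}
Hence $\Psi=t^{2}(L_{1}L_{2}^{*}-L_{2}^{*}L_{1})+O(t^{3})$, and (c) holds at $(t\tau,t\tau,0)$ for small $t\neq0$.

For even $M$, let $Qe_{j}=e_{j+1}$ for $j<M$, and $Qe_{M}=-e_{1}$. This orthogonal matrix satisfies $Q^{M}=-I$, so it has no real eigenvalue. At $(Q/2,0,0)$ we have $T=Q/2$, and $K=(Q-Q^{-1})/4$ is invertible and commutes with $T^{*}$. Since $e_{1}$ is cyclic for $T^{*}$, (d) holds.

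Property (a) implies (C1), and (a) and (b) imply (C2) by Remark \ref{rem2}. With (c), this proves the statement in finite dimension.

\medskip
\noindent\emph{Infinite dimension}. Fix an orthonormal basis $\{e_{j}\}$. For $j,k\geq1$, let $\mathcal{V}_{j,k}$ be the subset of $\mathcal{V}$ on which $\Psi\neq0$ and
\[
\|p_{1}(T)e_{1}-e_{j}\|+\|p_{2}(T^{*})Ke_{1}-e_{j}\|+\|p_{3}(T,T^{*})-e_{1}\otimes e_{1}\|<1/k
\]
for some real polynomials $p_{1},p_{2},p_{3}$, the last in noncommuting variables. This set is open, by continuity.

It is also dense. A triple in $\mathcal{V}$ is the limit of its compressions to the span of $e_{1},\dots,e_{M}$, with $M\geq j$ even, and these lie in $\mathcal{V}$ for large $M$. An arbitrarily small perturbation within that span satisfies (a)--(d) there. For the perturbed triple, $T$ and $\Psi$ are the finite--dimensional operators extended by zero. So $\Psi\neq0$, and the three norms can be made to vanish.

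By Baire's theorem, the intersection of all $\mathcal{V}_{j,k}$ is a dense $G_{\delta}$ subset of $\mathcal{V}$. On it (C3) holds, and so does (C2), with cyclic vectors $e_{1}$ and $Ke_{1}$. Finally, an orthogonal projection that commutes with $T$ and $T^{*}$ commutes with $e_{1}\otimes e_{1}$. Its range or its kernel then contains the cyclic vector $e_{1}$, and so equals $\HH$. This proves (C1). \qed

\end{document}
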